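# The Exact Spectrum of the Projected Distributional Bellman Operator under the Cramér Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributional Bellman operator contracts the Cramér metric by a factor $\sqrt\gamma$. This guarantee is lost when the update is projected onto linear features under an off-policy sampling distribution, and stability then depends on the spectrum of an infinite-dimensional operator. We determine that spectrum for every discount factor, every finite set of real rewards, and arbitrary features and sampling distributions. It is the closed disc of radius $\max\{\gamma\rho_\infty,\sqrt\gamma\,\rho_2\}$, where $\rho_\infty$ and $\rho_2$ are the peak and mean-square growth rates of an explicit matrix product. For all but countably many $\gamma$, the first is a joint spectral radius and the second is computed from a single finite matrix. The formula gives exact stability criteria for fitted and temporal-difference evaluation. Its proof rests on a new theorem about lacunary products: on an exponential scale, their integrals over short intervals exceed neither a single peak nor the long-run average. The theorem requires no Diophantine condition and allows coefficients of either sign.

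## 1. Introduction

Distributional reinforcement learning estimates the law of the discounted return (Bellemare et al., 2017). Much of its theory uses the Cramér metric, the $L^2$ distance between cumulative distribution functions (CDFs), in which the Bellman operator is a $\sqrt\gamma$-contraction (Rowland et al., 2018). Wang et al. (2026) argue that this estimate says little about the structure of the update. They represent its linear part on Hilbert spaces and propose spectral analysis as a way to understand instability under function approximation. They leave the spectrum uncomputed.

The spectrum matters most when contraction fails. For expected values with $d$ linear features, off-policy stability is decided by the eigenvalues of a $d\times d$ matrix. For distributions there is one matrix $A_r$ for each reward $r$, and the linear part of the projected update is
$$(K\theta)(y)=\sum_r A_r\,\theta\Big(\frac{y-r}{\gamma}\Big).$$
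Its $n$-th power superposes exponentially many compressed copies of $\theta$. The way they overlap depends on the arithmetic of $\gamma$. Since projection introduces negative coefficients, overlapping copies can either reinforce or cancel.

This leads to the question: *what is the spectrum of $K$, and can its radius be read off from the matrices $A_r$?*

Our contributions are as follows.

- We prove that the spectrum is the closed disc of radius
$$\varrho=\max\{\gamma\rho_\infty,\ \sqrt\gamma\,\rho_2\}$$
for every $\gamma\in(0,1)$, with the rates defined in (3) below (Theorem 10). Outside an explicit countable set of discount factors, this becomes
$$\varrho=\max\Big\{\gamma\,\operatorname{jsr}\Big\{\sum_r e^{-ir\omega}A_r:\omega\in\mathbb R\Big\},\ \ \Big(\gamma\,\rho\Big(\sum_r A_r\otimes \overline{A_r}\Big)\Big)^{1/2}\Big\},$$
where $\rho$ is the spectral radius and $\operatorname{jsr}$ the joint spectral radius.

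- We prove the analytic theorem behind the radius formula (Theorem 3). It bounds short integrals of lacunary products for any Lipschitz potential and any ratio $\beta>1$. In effect it extends the $L^2$ case of Shmerkin's (2019) theorem on self-similar measures from probabilities to signed and matrix weights, with no separation hypothesis.

- We deduce the exact rate of fitted evaluation and an exact stability criterion for temporal-difference (TD) dynamics. In one example at $\gamma=0.99$, every moment converges at rate $0.495$ while $\varrho>1.1$.

Section 2 introduces the operator, and Section 3 describes the method. Section 4 proves the theorem on lacunary products, and Section 5 applies it. Sections 6 to 8 cover related work, scope and conclusions. The longer proofs are in the appendices.

## 2. Preliminaries and Analytical Setting

### 2.1 Bellman Dynamics with Linear Features

Fix a discount factor $\gamma\in(0,1)$ and a target policy. Let $X$ be a state-action pair drawn from an arbitrary sampling distribution. Let $R$ be the resulting reward and $X'$ the next state-action pair under the target policy.

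**Assumption 1.** The reward takes values in a finite set $\mathcal R\subset\mathbb R$. The feature map $\phi$, with values in $\mathbb R^d$, is bounded and measurable, and $\Sigma=\mathbb E[\phi(X)\phi(X)^\top]$ is invertible.

Let $J$ be a compact interval of positive length with $r+\gamma J\subset J$ for all $r\in\mathcal R$. Put $\mathcal H=L^2(J;\mathbb C^d)$, extending its elements by zero. Given the CDF $F_0$ of a law on $J$, we represent the return CDF at $x$ by $F_0(y)+\phi(x)^\top\theta(y)$, with $\theta\in\mathcal H$ real. This is the parametrisation of Peng et al. (2025) without a grid on the return axis. As there, monotonicity is not imposed.

A Bellman update followed by least-squares fitting in the Cramér metric maps $\theta$ to $K\theta+b$, where
$$(K\theta)(y)=\sum_{r\in\mathcal R}A_r\,\theta\Big(\frac{y-r}{\gamma}\Big),\qquad A_r=\Sigma^{-1}\mathbb E\big[\phi(X)\phi(X')^\top\mathbf 1\{R=r\}\big], \tag{1}$$
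and $b(y)=\Sigma^{-1}\mathbb E[\phi(X)(F_0((y-R)/\gamma)-F_0(y))]$. One-hot features give the unprojected operator. Our spectral results hold for arbitrary complex matrices $A_r$. We write $\varrho$ for the spectral radius of $K$ on $\mathcal H$.

### 2.2 The Cramér Geometry and its Regularisations

We use the unitary Fourier transform with kernel $e^{-i\omega y}$. Wang et al. (2026) introduce the squared norms $\int\frac{\omega^2}{\omega^2+\epsilon}|\widehat\theta(\omega)|^2d\omega$ for $\epsilon>0$. On $\mathcal H$ we have $|\widehat\theta|^2\le|J|\,\|\theta\|^2/2\pi$, so the frequencies $|\omega|\le\pi/(2|J|)$ carry at most half of $\|\theta\|^2$. Each regularised norm is therefore equivalent on $\mathcal H$ to the Cramér norm, and the spectrum of $K$ is the same in all of them.

### 2.3 Fourier Correspondence and Two Growth Rates

Put $M(\omega)=\sum_r e^{-ir\omega}A_r$ and $M_n(\omega)=M(\omega)M(\gamma\omega)\cdots M(\gamma^{n-1}\omega)$. Then
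$$\widehat{K^n\theta}(\omega)=\gamma^nM_n(\omega)\,\widehat\theta(\gamma^n\omega). \tag{2}$$
Matrices carry the Frobenius norm, and $\operatorname{Mean}f=\lim_{T\to\infty}T^{-1}\int_0^Tf$. By Parseval's identity,
$$v_n:=\operatorname{Mean}\|M_n\|^2=\sum_t\Big\|\sum_{r_0+\gamma r_1+\dots+\gamma^{n-1}r_{n-1}=t}A_{r_0}\cdots A_{r_{n-1}}\Big\|^2 .$$
Define the *peak rate* and the *mean-square rate* by
$$\rho_\infty=\lim_n\ \sup_\omega\|M_n(\omega)\|^{1/n},\qquad \rho_2=\lim_n v_n^{1/2n}. \tag{3}$$
The first limit exists by submultiplicativity, and the second by Lemma 8.

### 2.4 Limitations of Elementary Bounds

**Lemma 2 (Norms as window integrals).** *Let $W_n=\sup_\xi\int_\xi^{\xi+\gamma^{-n}}\|M_n(\omega)\|^2d\omega$. There is a constant $C$, independent of $n$, such that $C^{-1}\gamma^{2n}W_n\le\|K^n\|^2\le C\gamma^{2n}W_n$.*

*Proof.* By (2), $\|K^n\theta\|^2\le\gamma^{2n}W_n\sum_{j\in\mathbb Z}\max_{[j,j+1]}|\widehat\theta|^2$. The sum is at most $2\|\widehat\theta\|^2+\|\widehat\theta'\|^2\le C\|\theta\|^2$, because $J$ is bounded.

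For the lower bound, fix a smooth $\chi$ supported inside $J$ with $|\widehat\chi|\ge1$ on $[0,1]$. A large multiple of a narrow bump will do. Apply (2) to $\theta(y)=e^{i\xi y}\chi(y)e$ and sum over the standard basis vectors $e$. ∎

The frequencies of $M_n$ are bounded uniformly in $n$. By Bernstein's inequality, $\|M_n\|$ is therefore at least half its supremum on some interval of fixed length. Averaging over $\xi$ also gives $W_n\ge\gamma^{-n}v_n$. Together with the trivial upper bound on $W_n$, these facts yield
$$\max\{\gamma\rho_\infty,\sqrt\gamma\,\rho_2\}\le\varrho\le\sqrt\gamma\,\rho_\infty . \tag{4}$$
In the tabular case $\rho_\infty=1$, and the right side is the usual contraction factor. Our main task is to show that the left inequality is always an equality.

## 3. Methodological Framework

The left inequality in (4) could be strict if some window contained exponentially many large values of $\|M_n\|$, far more than an average window. We exclude this in three stages.

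1. *Reduction to a scalar product.* Cutting $M_n$ into long blocks bounds its norm by a product of scalar functions, evaluated along a line in a high-dimensional torus. Cancellation within blocks is retained.

2. *Extremality forces flatness.* If the integral grows faster than its highest peak, we construct a random, nearly extremal window. Its law is almost invariant along the line at all but $o(n)$ scales.

3. *Few scales carry information.* Without a Diophantine hypothesis, arbitrarily many scales may pass before the line equidistributes, so small errors could accumulate. A channel-capacity bound shows that they do not. The extremal window is then no larger, on an exponential scale, than an average one.

Section 4 carries out the last two stages, and Section 5 the first.

## 4. A Peak-or-Average Principle for Lacunary Products

### 4.1 Statement

Let $\mathbb G=(\mathbb R/\mathbb Z)^a$, $\alpha\in\mathbb R^a$ and $\beta>1$, and let $\psi:\mathbb G\to\mathbb R$ be Lipschitz. In this section and Appendix A, constants $C$ depend only on these data. For $u\in\mathbb R$ and $z\in\mathbb G^n$, set
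$$\Gamma_n(u)=(\beta^ku\alpha)_{0\le k<n}\in\mathbb G^n,\qquad \Psi_n(z)=\sum_{k<n}\psi(z_k),$$
$$Q_n(z)=\beta^n\int_0^1e^{\Psi_n(z+\Gamma_n(u))}du,\qquad \overline Q_n=\beta^n\sup_z\operatorname{Mean}_u\,e^{\Psi_n(z+\Gamma_n(u))}.$$
By Weyl's theorem, the mean is an integral against the Haar probability measure $g_n$ of the closure of $\Gamma_n(\mathbb R)$.

**Theorem 3 (Peak or average).** *For all $\alpha$, $\beta$ and $\psi$ as above,*
$$\mathsf P:=\limsup_n\frac1n\log\sup_zQ_n(z)\ \le\ \max\Big\{\max\psi,\ \liminf_n\frac1n\log\overline Q_n\Big\}.$$

### 4.2 Roughness at a Given Scale

We write $H$ for discrete entropy, $I$ for mutual information, and $h\le0$ for differential entropy relative to Haar probability measure on a torus. Standard information inequalities are used as in Cover and Thomas (2006). The total variation norm of a signed measure is $\|\cdot\|_1$.

Let $Y$ have law $p$ on $\mathbb G^n$, and let $\zeta$ be an independent standard normal variable. Write $\tau_vp$ for the law of $Y+\Gamma_n(v)$ and $S_\lambda p$ for the law of $Y+\Gamma_n(\lambda\zeta)$. The *roughness* of $p$ at scale $\lambda>0$ is
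$$\mathsf R_\lambda(p)=\big\|\mathbb E[\zeta\,\tau_{\lambda\zeta}p]\big\|_1=\mathbb E\big|\mathbb E[\zeta\mid Y+\Gamma_n(\lambda\zeta)]\big|\in[0,1].$$
It is convex in $p$ and invariant under translations of $\mathbb G^n$, so convolution cannot increase it.

**Lemma 4 (Roughness calculus).** *For every law $p$ and every $v\in\mathbb R$,*
$$\|\tau_vS_\lambda p-S_\lambda p\|_1\le\frac{|v|}\lambda,\qquad \Big|\,\|\tau_vS_\lambda p-S_\lambda p\|_1-\frac{|v|}\lambda\mathsf R_\lambda(p)\Big|\le\frac{v^2}{\lambda^2}. \tag{5}$$
*If $p$ has a smooth positive density, then*
$$h(S_{\beta\lambda}p)-h(S_\lambda p)\le C\sqrt{\mathsf R_\lambda(p)}. \tag{6}$$

The proof is in Appendix A.1.

### 4.3 Flatness of Extremal Windows

**Proposition 5 (Flat near-maximisers).** *Suppose $\mathsf P>\max\psi$. Fix $\delta\in(0,1/4)$ and put $\lambda_s=\beta^s/\delta$. There is a sequence $e_n=o(n)$ such that, for all positive integers $n$ and $s_*$, some law $p$ on $\mathbb G^n$ satisfies*
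$$\int\log Q_n\,dp\ge n(\mathsf P-\delta)-C,\qquad \#\{0\le s<s_*:\mathsf R_{\lambda_s}(p)>4\delta\}\le e_n .$$

*Proof sketch.* Draw the phases of a very long product with density proportional to a high power of its integral. Then draw $U\in[0,1)$ in proportion to the integrand. Extremality makes a block of phases nearly independent of the earlier digits of $U$, both before and after those digits translate it. Since $\mathsf P>\max\psi$, the digits remain random. The law of the block must therefore be nearly invariant under the translations they generate. Appendix A.2 gives the complete proof. ∎

The bound $e_n$ does not depend on $s_*$. The next lemma controls the remaining scales, however many there are. For $\sigma\in(0,1)$, let $p^\sigma$ be the law of $Y+\sigma\xi$ modulo one, where $\xi$ is an independent standard normal vector in $\mathbb R^{an}$.

**Lemma 6 (Counting rough scales).** *For every law $p$ on $\mathbb G^n$, every $\lambda_0>0$ and every $\kappa\in(0,1]$,*
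$$\#\{s\in\mathbb Z:\mathsf R_{\lambda_0\beta^s}(p^\sigma)\ge\kappa\}\le C_\sigma\,n\log^2(2/\kappa).$$

*Proof sketch.* Each rough scale can transmit one bit through repeated noisy observations of a translate of $p$. The capacity of this channel is linear in $n$ and logarithmic in the number of observations. Appendix A.3 gives the complete proof. ∎

### 4.4 Proof of Theorem 3

We may assume $\mathsf P>\max\psi$. Fix $\sigma$, $\delta$ and $n$, and write $\bar p=p^\sigma*g_n$.

As $\lambda\to\infty$, the law of $\Gamma_n(\lambda\zeta)$ converges weakly to $g_n$, as one checks on characters. The wrapped Gaussian density is continuous and positive. Hence the density of $S_\lambda p^\sigma$ converges uniformly to that of $\bar p$, and does so uniformly in $p$. Choose $s_*$ such that $h(\bar p)\le h(S_{\lambda_{s_*}}p^\sigma)+1$ for every $p$. Then take $p$ from Proposition 5 and put $p_0=S_{\lambda_0}p^\sigma$.

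We have $p_0*g_n=\bar p$, and the density of $\bar p$ is invariant under the support of $g_n$. Thus $\mathrm{KL}(p_0\|\bar p)=h(\bar p)-h(p_0)$, and (6) gives
$$\mathrm{KL}(p_0\|\bar p)\le1+C\sum_{0\le s<s_*}\sqrt{\mathsf R_{\lambda_s}(p^\sigma)} .$$
At most $e_n$ of these scales have roughness above $4\delta$. By Lemma 6, at most $C_\sigma n\log^2(2^i/\delta)$ have roughness in $(2^{1-i}\delta,2^{2-i}\delta]$. Summing over $i\ge0$ yields
$$\mathrm{KL}(p_0\|\bar p)\le1+Ce_n+C_\sigma n\delta^{1/4}. \tag{7}$$

Now define
$$Q_n^+(z)=\beta^n\int_{\mathbb R}e^{-|u|}e^{\Psi_n(z+\Gamma_n(u))}du .$$
Invariance of $\bar p$ gives $\int Q_n^+\,d\bar p\le2\overline Q_n$. Since $\psi$ is Lipschitz,
$$\log Q_n^+(z+\sigma\xi+\Gamma_n(v))\ge\log Q_n(z)-1-|v|-C\sigma|\xi|_1 .$$
Therefore $\int\log Q_n^+\,dp_0\ge n(\mathsf P-\delta-C\sigma)-C/\delta$.

Apply the variational inequality $\int f\,dp_0\le\mathrm{KL}(p_0\|\bar p)+\log\int e^f d\bar p$ to $f=\log Q_n^+$. With (7), it gives
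$$n(\mathsf P-\delta-C\sigma)\le\log\overline Q_n+C_\sigma n\delta^{1/4}+o(n).$$
Divide by $n$ and take the lower limit. Then let $\delta\to0$, and finally $\sigma\to0$. ∎

### 4.5 A Consequence for Fractional Parts

Because $\psi$ is arbitrary, Theorem 3 also applies to questions that do not involve the Fourier transform of a measure.

**Corollary 7.** *Let $\beta>1$ be transcendental, and let $B\subset\mathbb R/\mathbb Z$ be closed and nonempty, with Lebesgue measure $|B|$. For any phases $z_k$, the set $\{u\in[0,1]:\beta^ku+z_k\in B\text{ for all }k\ge0\}$ has upper box dimension at most $\max\{0,\ 1+\log|B|/\log\beta\}$.*

*Proof.* Take $a=\alpha=1$ and $\psi=-t\operatorname{dist}(\cdot,B)$ with $t>0$. Transcendence gives $\overline Q_n=(\beta\int e^\psi)^n$. Within $\beta^{-n}$ of the set we have $\Psi_n(z+\Gamma_n(u))\ge-C$, so its covering number at that scale is at most $C\sup Q_n$. Apply Theorem 3 and let $t\to\infty$. ∎

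## 5. Exact Spectrum of the Bellman Operator

### 5.1 Coincidences between Partial Returns

Let $D_m$ be the set of sums $\sum_{k<m}\gamma^kr_k$ with $r_k\in\mathcal R\cup\{0\}$. Distinct reward sequences may give the same sum. The next lemma shows that coincidences across blocks cost only a polynomial factor per block.

**Lemma 8 (Means of block products).** *There are numbers $1\le E_m\le Cm^C$, with $C$ depending only on $\gamma$ and $\mathcal R$, with the following property. If $f_k(\omega)=\sum_{t\in D_m}c_k(t)e^{-it\omega}$ have coefficients in a finite-dimensional Hilbert space, then*
$$\operatorname{Mean}\prod_{k<n}\|f_k(\gamma^{mk}\omega)\|^2\le E_m^n\prod_{k<n}\operatorname{Mean}\|f_k\|^2 .$$
*In particular, the limit defining $\rho_2$ exists.*

The proof is in Appendix B.1.

### 5.2 The Spectrum and its Radius

**Proposition 9 (No spectral gaps).** *If $0<|z|\le\varrho$, then $z-K$ is not surjective.*

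*Proof sketch.* For an input concentrated at a high frequency, the terms of the Neumann series occupy separate frequency bands. A bound on their sum therefore bounds each term. Appendix B.2 gives the complete proof. ∎

**Theorem 10 (Exact spectrum).** *For every $\gamma\in(0,1)$, every finite $\mathcal R\subset\mathbb R$ and all complex matrices $(A_r)$, the operator (1) satisfies*
$$\operatorname{spec}(K)=\{z\in\mathbb C:|z|\le\varrho\},\qquad \varrho=\max\{\gamma\rho_\infty,\ \sqrt\gamma\,\rho_2\}.$$

*Proof.* The spectrum is closed and nonempty, so Proposition 9 shows that it is the full disc. By (4), it remains to bound $\varrho$ from above.

Fix $m\ge1$ and $\varepsilon>0$. Choose rationally independent $\alpha_1,\dots,\alpha_a$ whose integer span contains $D_m/2\pi$. Then $M_m(\omega)=\widetilde M(\omega\alpha)$ for a trigonometric polynomial $\widetilde M$ on $\mathbb G$. We apply Theorem 3 with
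$$\beta=\gamma^{-m},\qquad\psi=\log(\|\widetilde M\|^2+\varepsilon).$$

The line $\mathbb R\alpha$ is dense in $\mathbb G$, so $e^{\max\psi}=\sup\|M_m\|^2+\varepsilon$. For each $z_k\in\mathbb G$, the function $\omega\mapsto(\widetilde M(z_k+\omega\alpha),\sqrt\varepsilon)$ has the form required in Lemma 8, with mean square $v_m+\varepsilon$. The substitution $\omega=\beta^{n-1}u$ therefore gives
$$\overline Q_n\le\big(\beta E_m(v_m+\varepsilon)\big)^n .$$

By submultiplicativity, $\|M_{mn}(\omega)\|^2\le\prod_{k<n}e^{\psi(\gamma^{mk}\omega\alpha)}$. Its integral over any interval of length $\beta^{n-1}$ is thus at most $\beta^{-1}\sup Q_n$, and so $W_{mn}\le2\sup Q_n$. Gelfand's formula, Lemma 2 and Theorem 3 now give
$$\varrho^{2m}\le\gamma^{2m}e^{\mathsf P}\le\max\big\{\gamma^{2m}(\sup\|M_m\|^2+\varepsilon),\ \gamma^mE_m(v_m+\varepsilon)\big\}.$$
Let $\varepsilon\to0$, take $2m$-th roots, and let $m\to\infty$. ∎

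### 5.3 Evaluating the Two Rates

Let
$$\widehat\rho=\lim_n\ \sup_{\omega_0,\dots,\omega_{n-1}}\|M(\omega_0)\cdots M(\omega_{n-1})\|^{1/n}$$
be the joint spectral radius of the matrices $M(\omega)$. It does not depend on $\gamma$.

**Proposition 11 (Explicit rates).**

1. *If distinct reward sequences of equal length have distinct discounted sums, then $\rho_2^2=\rho(\sum_rA_r\otimes\overline{A_r})$.*
2. *If $\gamma$ is transcendental over $\mathbb Q(\mathcal R)$, then item 1 applies and $\rho_\infty=\widehat\rho$.*
3. *Suppose that $\gamma$ is rational with reduced denominator $q$, and that $\mathcal R\subset\mathbb Z$ has diameter $w<q$. Then item 1 applies and*
$$\Big(1-\frac{\pi^2w^2}{8q^2}\Big)\widehat\rho\le\rho_\infty\le\widehat\rho .$$

The proof is in Appendix B.3. Item 2 gives the second formula in the introduction. By item 3, that formula is accurate to within $0.05\%$ for $\gamma=0.99$ and rewards in $\{-1,0,1\}$.

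### 5.4 Stability of Policy Evaluation

Fitted evaluation iterates $\theta_{n+1}=K\theta_n+b$. The mean dynamics of semi-gradient TD are $\dot\theta=\Sigma(K\theta+b-\theta)$.

**Corollary 12 (Exact rates and criteria).** *Let $\varrho=\max\{\gamma\rho_\infty,\sqrt\gamma\rho_2\}$.*

1. *If $\varrho<1$, fitted evaluation converges with worst-case rate exactly $\varrho$. No polynomial acceleration improves this: $\|f(K)\|\ge\varrho^n$ whenever $f$ has degree at most $n$ and $f(1)=1$.*
2. *If $\varrho>1$, the iterates are unbounded for all $\theta_0$ outside a meagre set.*
3. *The TD dynamics are exponentially stable if and only if, for every $z$ with $\operatorname{Re}z\ge0$, the formula of Theorem 10 for the matrices $(z+\Sigma)^{-1}\Sigma A_r$ gives a value below one. If $\Sigma$ is a multiple of the identity, this reduces to $\varrho<1$.*

*Proof.* The rate in item 1 is Gelfand's formula. For $\varrho>0$, the maximum principle applied to $z^nf(1/z)$ gives $\max_{|z|=\varrho}|f|\ge\varrho^n$, and this circle lies in the spectrum. Item 2 follows from the uniform boundedness principle, applied to differences of orbits.

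The TD generator is bounded. Exponential stability is therefore equivalent to invertibility of $I-(z+\Sigma)^{-1}\Sigma K$ for all $\operatorname{Re}z\ge0$. The operator $(z+\Sigma)^{-1}\Sigma K$ has the form (1), so Theorem 10 gives item 3. ∎

**Example 13.** Sample only one state, with scalar feature $1$. Let it have three equally likely transitions, with rewards $-1,0,1$ and successor features $3c,3c,-3c$, where $c>0$. Then $M(\omega)=c(1+2i\sin\omega)$. For transcendental $\gamma$,
$$\varrho=c\max\{\sqrt5\,\gamma,\ \sqrt{3\gamma}\}.$$
Both terms occur, with a transition at $\gamma=3/5$. The elementary upper bound in (4) is the strictly larger $c\sqrt{5\gamma}$. Replacing the coefficients by their absolute values would change $\sqrt5\gamma$ to $3\gamma$, so the cancellation cannot be ignored.

At $\gamma=0.99$ and $c=1/2$, Proposition 11 gives $1.106<\varrho<1.107$. Both fitted evaluation and TD are unstable. Yet by (2), the first $k$ moments of $\theta_n$ obey a triangular recursion with eigenvalues $\gamma c,\dots,\gamma^kc$. Every moment therefore converges, with error $O(0.495^n)$.

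### 5.5 Rewards with a Density Component

For a general bounded reward, the sum in (1) becomes an integral against the matrix measure $\Sigma^{-1}\mathbb E[\phi(X)\phi(X')^\top\mathbf 1\{R\in dr\}]$. The same holds for $M$.

**Proposition 14.** *Suppose the law of $R$ has bounded support and consists of finitely many atoms together with an absolutely continuous part. Let $\varrho_0$ be the radius in Theorem 10 computed from the atoms alone. Then*
$$\operatorname{spec}(K)=\{|z|\le\varrho_0\}\cup\{\gamma^k\lambda:k\ge1,\ \lambda\in\operatorname{spec}M(0)\}.$$

The proof is in Appendix B.4.

## 6. Related Work

**Cramér geometry and frequency representations.** Rowland et al. (2018) established the Cramér contraction. Farahmand (2019) developed the Bellman equation for characteristic functions, of which (2) is a projected version. Wang et al. (2026) proposed the operator-theoretic programme followed here, and Cai et al. (2026) give contraction and statistical bounds for weighted frequency metrics. These works do not determine the spectrum.

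**Linear function approximation.** Off-policy divergence for expected values goes back to Baird (1995) and Tsitsiklis and Van Roy (1997). Perdomo et al. (2023) characterise when linear estimators succeed in that setting. For distributions, Bellemare et al. (2019) and Peng et al. (2025) prove convergence under on-policy sampling, where contraction survives. Lyle et al. (2019) show that linear CDF updates reproduce the expected-value iterates. Example 13 shows that such agreement does not imply Cramér stability.

**Refinement operators.** In wavelet theory, (1) is a vector cascade operator. For integer $1/\gamma$ and integer rewards, its $L^2$ theory reduces to finite matrices (Jia et al., 1998). Disc-shaped spectra also arise for the related subdivision operators (Zhou, 2001). Non-integer dilations, studied by Dai et al. (2007), generally admit no such lattice reduction. Every $\gamma>1/2$ is of this kind.

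**Self-similar measures.** When $d=1$ and the $A_r$ are probabilities, the growth of $W_n$ encodes the correlation dimension of a self-similar measure. The closest earlier result is Shmerkin's (2019) computation of $L^q$ dimensions under exponential separation, which built on Hochman (2014). Shmerkin and Usuki (2026) treat Markov-driven measures. For Hausdorff dimension, Varjú (2019) settled transcendental Bernoulli convolutions, and OpenAI (2026) and Kittle and Kogler (2026) removed separation in general. All of these results concern positive measures.

Several of our devices have antecedents in that literature. Extracting structure from nearly multiplicative $L^q$ norms is Shmerkin's strategy. Our roughness is a first-derivative analogue of Kittle's (2024) *detail*. OpenAI (2026) also passes from small mutual information to approximate translation invariance, and uses independent copies to control information spread over many scales.

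**Position of this work.** We apply entropy methods to the phases of the Fourier product, whereas the arguments above work with the measure itself. The integrand $\|M_n\|^2$ is nonnegative whatever the signs of the coefficients, which is what makes function approximation accessible. To our knowledge, Theorem 3 and the radius formula for signed or matrix weights at arbitrary dilations are new. Their proofs use none of the dimension theorems above.

## 7. Discussion

### 7.1 Two Mechanisms of Instability

The term $\gamma\rho_\infty$ describes a resonance. At one frequency, the reward phases align the matrices $A_r$, even if they cancel at frequency zero. The term $\sqrt\gamma\rho_2$ describes energy spread over many frequencies, with distinct partial returns adding in mean square. Theorem 10 shows that no combination of the two grows faster than the larger of them. Expected-value evaluation sees only $\gamma M(0)$, and can miss both.

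### 7.2 Scope and Outlook

The results concern population updates, linear features and worst-case initial errors on a continuous return axis. They constrain categorical schemes in one direction. If projections $\Pi_m$ converge strongly to the identity and $\|(\Pi_mK\Pi_m)^n\|\le Cc^n$ uniformly in $m$, then passing to the limit gives $c\ge\varrho$. We do not compute the spectrum on a fixed grid. Theorem 3 gives no bound on subexponential factors, and singular continuous reward laws are not covered.

## 8. Conclusion

With finitely many rewards and linear features, the projected distributional Bellman operator has a disc as its Cramér spectrum, of radius $\max\{\gamma\rho_\infty,\sqrt\gamma\rho_2\}$. This holds for every discount factor and every sampling distribution. It gives the exact convergence rate where fitted evaluation is stable, and the exact growth rate where it is not.

## Appendix A. Proof Details in Section 4

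### A.1 Proof of Lemma 4

Let $\varphi$ be the standard normal density and put $w=v/\lambda$. Then $\tau_vS_\lambda p=\int\varphi(x-w)\,\tau_{\lambda x}p\,dx$. Both bounds in (5) follow from $-\varphi'(x)=x\varphi(x)$ and
$$\|\varphi(\cdot-w)-\varphi\|_{L^1}\le|w|,\qquad\|\varphi(\cdot-w)-\varphi+w\varphi'\|_{L^1}\le w^2 .$$

For (6), let $p_\lambda$ be the density of $S_\lambda p$, and let $\partial$ denote differentiation along $\Gamma_n$. Gaussian integration by parts identifies $m_\lambda=\mathbb E[\zeta\mid Y+\Gamma_n(\lambda\zeta)]$ with the function $-\lambda\,\partial p_\lambda/p_\lambda$. Since $\frac{d}{d\lambda}p_\lambda=\lambda\partial^2p_\lambda$, we have de Bruijn's identity
$$\lambda\frac{d}{d\lambda}h(p_\lambda)=\lambda^2\int\frac{(\partial p_\lambda)^2}{p_\lambda}=\mathbb Em_\lambda^2 .$$
By the Cauchy–Schwarz and Jensen inequalities, this is at most $(\mathbb E|m_\lambda|\,\mathbb E|\zeta|^3)^{1/2}\le C\sqrt{\mathsf R_\lambda(p)}$. The quantity $\mathsf R_\lambda(p)/\lambda=\|\partial p_\lambda\|_1$ is nonincreasing in $\lambda$. Integrating from $\lambda$ to $\beta\lambda$ proves (6). ∎

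### A.2 Proof of Proposition 5

**Step 1: parameters.** Put $\eta=\mathsf P-\max\psi>0$ and $\varepsilon=\delta\min\{1,\eta/100\}$. Moving every coordinate of $z$ by at most $c<1/2$ changes $\log Q_n(z)$ by at most $Ccn$. Hence $\|Q_n\|_{L^q}\ge e^{-Ccn}c^{an/q}\sup Q_n$. Choosing $c$ small and then $q\ge2$ large, we obtain
$$\Phi:=\limsup_n\frac1n\log\|Q_n\|_{L^q}\ge\mathsf P-\varepsilon .$$
Fix $n$ and $s_*$. Below, $N\to\infty$ along a sequence attaining this upper limit, and $o(1)$ refers to $N$.

**Step 2: a random window.** Let $\ell_k=2^{-\lceil k\log_2\beta\rceil}$, so that $\beta^{-k}/2<\ell_k\le\beta^{-k}$ and the grids $\ell_k\mathbb Z$ are nested. For every $j$, the function $u\mapsto\Psi_j(z+\Gamma_j(u))$ varies by at most $C$ on intervals of length $\beta^{-j}$. Therefore
$$\widetilde Q_N(z)=\sum_{u\in\ell_N\mathbb Z\cap[0,1)}e^{\Psi_N(z+\Gamma_N(u))}$$
is within a constant factor of $Q_N(z)$.

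Draw $Z\in\mathbb G^N$ with density proportional to $\widetilde Q_N^q$. Given $Z$, draw $U$ in proportion to the summands of $\widetilde Q_N(Z)$. Set
$$U_k=\ell_k\lfloor U/\ell_k\rfloor,\qquad\Psi_{t,j}=\sum_{k=t}^{t+j-1}\psi(Z_k+\beta^kU\alpha).$$
All entropies below are finite, and direct substitution gives
$$\tfrac1qh(Z)+H(U\mid Z)+\mathbb E\Psi_{0,N}=\log\|\widetilde Q_N\|_{L^q}=N(\Phi+o(1)). \tag{8}$$

For $0\le t\le N-n$, put
$$Y_t=(Z_t,\dots,Z_{t+n-1}),\qquad Y_t'=Y_t+\Gamma_n(\beta^tU_t).$$
Let $\mathcal G$ be a $\sigma$-algebra for which $Y_t$ and $U_t$ are measurable. Let $\imath$ be minus the logarithm of the conditional probability, given $\mathcal G$, of the observed value of $U_{t+n}$. Summing over the possible values and comparing with an integral gives
$$\mathbb E[e^{\imath+\Psi_{t,n}}\mid\mathcal G]\le\frac C{\ell_{t+n}}\int_{U_t}^{U_t+\ell_t}e^{\Psi_n(Y_t+\Gamma_n(\beta^tu))}du\le CQ_n(Y_t'). \tag{9}$$
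This holds for every block length. By Jensen's inequality,
$$H(U_{t+n}\mid\mathcal G)+\mathbb E\Psi_{t,n}\le\mathbb E\log Q_n(Y_t')+C. \tag{10}$$

We take $p$ to be the average of the laws of $Y_t'$ over $0\le t\le N-n$, with $N$ sufficiently large.

**Step 3: two small mutual informations.** Define
$$I_t=I(U_t;Y_t\mid Z_{<t}),\qquad I_t'=I(U_t;Y_t'\mid Z_{<t}),\qquad\mathsf H_t=\tfrac1qh(Z_{<t})+H(U_t\mid Z_{<t}).$$
The chain rule gives
$$\mathsf H_{t+n}-\mathsf H_t=\tfrac1qh(Y_t\mid Z_{<t})+H(U_{t+n}\mid U_t,Z_{<t+n})-I_t . \tag{11}$$
Given $U_t$, the blocks $Y_t$ and $Y_t'$ are translates of one another. Hence $h(Y_t\mid Z_{<t})-I_t=h(Y_t'\mid Z_{<t})-I_t'$. Substitute this into (11), and use (10) and $q\ge2$:
$$\mathsf H_{t+n}-\mathsf H_t+\mathbb E\Psi_{t,n}\le\tfrac1qh(Y_t')+\mathbb E\log Q_n(Y_t')+C-\tfrac1q(I_t+I_t'). \tag{12}$$

We have $\mathsf H_0=0$, and (11) with block length one gives $\mathsf H_{t+1}-\mathsf H_t\le\log(2\beta)$. The sum over $t$ of the left side of (12) is therefore at least $n(\mathsf H_N+\mathbb E\Psi_{0,N})-Cn^2$. By (8), its average is at least $n\Phi-o(1)$. Since $h\le0$ and mutual information is nonnegative, this proves $\int\log Q_n\,dp\ge n(\mathsf P-\delta)-C$.

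The variational inequality for entropy also gives $\frac1qh(Y_t')+\mathbb E\log Q_n(Y_t')\le\log\|Q_n\|_{L^q}$. For large $N$, (12) therefore implies
$$\operatorname{avg}_t(I_t+I_t')\le d_n:=q\big((\log\|Q_n\|_{L^q}-n\Phi)_++C\big). \tag{13}$$
By the definition of $\Phi$, we have $d_n/n\to0$.

**Step 4: the digits of $U$ remain random.** Choose an integer $L\ge2/\varepsilon$, independent of $n$, such that
$$C\sup Q_L\le e^{L(\mathsf P+\varepsilon)},\qquad e^{-\eta L/2}\le\delta/10,$$
where $C$ is the constant in (9). For $0\le k\le N-L$, let $\imath_k$ be minus the logarithm of the conditional probability of the observed $U_{k+L}$ given $(Z,U_k)$. Put
$$\Delta_k=L(\mathsf P+\varepsilon)-\imath_k-\Psi_{k,L}.$$
By (9), $\mathbb Ee^{-\Delta_k}\le1$. The negative part of $\Delta_k$ thus has mean at most one.

Since $\mathbb E\imath_k=H(U_{k+L}\mid Z)-H(U_k\mid Z)$, telescoping together with (8) and $h(Z)\le0$ gives
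$$\operatorname{avg}_k\mathbb E(\imath_k+\Psi_{k,L})\ge L\Phi-o(1).$$
Consequently $\operatorname{avg}_k\mathbb E(\Delta_k)_+\le2\varepsilon L+1+o(1)\le3\varepsilon L$.

If $\Delta_k\le\eta L/2$, then $\imath_k\ge\eta L/2$. Consider the collision probabilities
$$c_k=\mathbb Ee^{-\imath_k}=\mathbb E\sum_u\mathbb P(U_{k+L}=u\mid Z,U_k)^2 .$$
Markov's inequality yields
$$\operatorname{avg}_kc_k\le6\varepsilon/\eta+e^{-\eta L/2}\le\delta/6. \tag{14}$$

**Step 5: approximate invariance.** Choose an integer $L'\ge L$ with $4\beta^{L-L'}\le\delta$. For $L'\le s\le t$, write $k=t-s$ and $\lambda=\lambda_s$. Let $\mathcal F_j$ be generated by $(Z_{<t},U_j)$, and let $\nu_j$ and $\nu_j'$ be the conditional laws of $Y_t$ and $Y_t'$ given $\mathcal F_j$. Put
$$i_{t,s}=I(U_{k+L'};Y_t\mid\mathcal F_k)+I(U_{k+L'};Y_t'\mid\mathcal F_k),$$
and set $i_{t,s}=0$ for $s>t$. By the chain rule,
$$\sum_{s\ge L'}i_{t,s}\le L'(I_t+I_t'). \tag{15}$$

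Let $T=\beta^tU_{k+L'}$, so that $|\beta^tU_t-T|\le\beta^{s-L'}$. Apply the first bound in (5) to point masses and average. This gives
$$\|S_\lambda\nu_{k+L'}'-\tau_TS_\lambda\nu_{k+L'}\|_1\le\delta\beta^{-L'}.$$
Pinsker's inequality lets us replace both conditional laws by those at level $k$:
$$\mathbb E\|\tau_{-T}S_\lambda\nu_k'-S_\lambda\nu_k\|_1\le\delta\beta^{-L'}+2\sqrt{i_{t,s}} .$$
Let $\widetilde T$ be a conditionally independent copy of $T$ given $\mathcal F_k$, and put $V=T-\widetilde T$. By the triangle inequality,
$$\mathbb E\|\tau_VS_\lambda\nu_k'-S_\lambda\nu_k'\|_1\le2\delta\beta^{-L'}+4\sqrt{i_{t,s}} . \tag{16}$$

We always have $|V|\le\beta^t\ell_k\le\delta\lambda$. If $|V|<\beta^t\ell_{k+L}$, the two copies lie in equal or adjacent cells at level $k+L$. The probability of this is at most
$$3\,\mathbb E\sum_u\mathbb P(U_{k+L}=u\mid\mathcal F_k)^2\le3c_k,$$
by Jensen's inequality, since $\mathcal F_k$ is contained in the $\sigma$-algebra of $(Z,U_k)$. Outside this event, $|V|/\lambda\ge\delta\beta^{-L}/2$, and the second bound in (5) gives
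$$\mathsf R_\lambda(\nu_k')\le\delta+2\beta^L\delta^{-1}\|\tau_VS_\lambda\nu_k'-S_\lambda\nu_k'\|_1 .$$
Using (16) and $\mathsf R_\lambda\le1$, we conclude that
$$\mathbb E\,\mathsf R_\lambda(\nu_k')\le2\delta+3c_k+8\beta^L\delta^{-1}\sqrt{i_{t,s}} .$$

Average over $t$. The indices $t<s_*$ form a vanishing fraction as $N\to\infty$. By convexity of roughness and (14), for large $N$ and all $L'\le s<s_*$,
$$\mathsf R_{\lambda_s}(p)\le3\delta+8\beta^L\delta^{-1}\sqrt{\operatorname{avg}_ti_{t,s}} .$$
By (13) and (15), the number of $s<s_*$ with roughness above $4\delta$ is at most
$$e_n=L'+64\beta^{2L}\delta^{-4}L'd_n .$$
This is $o(n)$ and does not depend on $s_*$. ∎

### A.3 Proof of Lemma 6

Take any finite set of the scales being counted. Retaining at least a fraction $1/(C\log(2/\kappa))$ of them, we obtain scales $\mu_1>\dots>\mu_l$ with $\mu_{i+1}\le\kappa\mu_i/32$. It suffices to show that $l\le C_\sigma n\log(2/\kappa)$.

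Put $w_i=\kappa\mu_i/2$. By (5),
$$\|\tau_{w_i}S_{\mu_i}p^\sigma-S_{\mu_i}p^\sigma\|_1\ge\kappa^2/4 .$$
Hence there is a set $B_i$ whose probabilities under these two laws differ by at least $\kappa^2/8$.

Let $b_1,\dots,b_l$ be independent fair bits, and put $V=\sum_ib_iw_i$. Observe
$$O_j=Y_j+\sigma\xi_j+\Gamma_n(V),\qquad 1\le j\le m:=\lceil1024\kappa^{-4}\rceil,$$
where the $Y_j\sim p$ and the standard normal vectors $\xi_j$ are independent of each other and of the bits.

*Lower bound on the information.* Given $b_1,\dots,b_{i-1}$, subtract their contribution from each $O_j$ and add an independent $\Gamma_n(\mu_i\zeta_j)$. Conditionally on all the bits, the resulting samples are independent with law $\tau_{b_iw_i+w}S_{\mu_i}p^\sigma$, where $0\le w\le\kappa^2\mu_i/32$. By (5), the shift $w$ changes the probability of $B_i$ by at most $\kappa^2/32$.

Estimate $b_i$ by comparing the empirical frequency of $B_i$ with the midpoint of its two nominal probabilities. The margin is at least $\kappa^2/32$, so Chebyshev's inequality bounds the error probability by $1/4$. Fano's inequality gives $I(b_i;O\mid b_{<i})\ge1/8$. Thus $I(b;O)\ge l/8$.

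*Upper bound on the information.* Let $g\in[0,1)^{an}$ represent $\Gamma_n(V)$. The observations are functions of $(g+\sigma\xi_j)_j$ and the independent variables $Y_j$. The sample mean of the $g+\sigma\xi_j$ is sufficient for $g$, and each coordinate of $g$ has variance at most one. The Gaussian channel bound gives
$$I(b;O)\le\frac{an}2\log(1+m/\sigma^2)\le C_\sigma n\log(2/\kappa).$$
Comparing the two bounds completes the proof. ∎

## Appendix B. Proof Details in Section 5

### B.1 Proof of Lemma 8

Let $D=\bigcup_mD_m$ and $E_m=\#\big(\gamma^{-m}(D_m-D_m)\cap(D-D)\big)$. Each element $t$ of this intersection has two finite expansions
$$t=\sum_{k=1}^me_k\gamma^{-k}=\sum_{k\ge0}e_k'\gamma^k,$$
with digits in a fixed finite set. Choose a basis for the $\mathbb Q(\gamma)$-span of $\mathcal R$. It suffices to bound the number of values of each coordinate of $t$.

If $\gamma$ is transcendental, scale the basis so that all coordinates of digits lie in $\mathbb Z[\gamma]$. By the second expansion, each coordinate of $t$ is a polynomial in $\gamma$ with bounded integer coefficients. By the first, its degree is bounded. Hence $E_m\le C$.

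If $\gamma$ is algebraic, scale the basis so that all coordinates of digits are algebraic integers. At each absolute value of $\mathbb Q(\gamma)$, use the first expansion if $|\gamma|\ge1$ and the second otherwise. The non-archimedean absolute values show that each coordinate of $t$ is an algebraic integer. The archimedean ones show that its conjugates are all $O(m)$. The ring of integers is a lattice under the Minkowski embedding, so $E_m\le Cm^C$.

The tensor product $f(\omega)=\bigotimes_{1\le k<n}f_k(\gamma^{mk}\omega)$ has frequencies in $\gamma^mD$. A real number has at most $E_m$ representations as an element of $D_m$ plus an element of $\gamma^mD$. Parseval's identity and Cauchy–Schwarz therefore give
$$\operatorname{Mean}\|f_0\otimes f\|^2\le E_m\operatorname{Mean}\|f_0\|^2\operatorname{Mean}\|f\|^2 .$$
Means are invariant under dilation, so induction proves the stated inequality.

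In particular $v_{mn}\le(E_mv_m)^n$. Since also $v_{n+1}\le v_n\sup\|M\|^2$, we get $\limsup_nv_n^{1/n}\le(E_mv_m)^{1/m}$ for every $m$. Taking the lower limit in $m$ shows that $\rho_2$ exists. ∎

### B.2 Proof of Proposition 9

Surjectivity is an open condition, so it suffices to show that surjectivity of $z-K$ with $z\ne0$ implies $\varrho\le|z|$. Dividing the $A_r$ by $z$, we may take $z=1$.

Let $\Lambda=\max\{1,\sup\|M\|\}$ and choose $k$ with $\Lambda\gamma^k\le1/2$. The subspace
$$\mathcal H_k=\{\theta\in\mathcal H:\widehat\theta(\omega)=O(|\omega|^k)\text{ as }\omega\to0\}$$
is closed, has finite codimension, and is invariant under $K$.

For $g\in\mathcal H_k$, the open mapping theorem provides $\theta$ with $\theta-K\theta=g$ and $\|\theta\|\le C\|g\|$. The map induced by $I-K$ on $\mathcal H/\mathcal H_k$ is surjective, hence injective, so $\theta\in\mathcal H_k$. By (2), $\widehat{K^j\theta}\to0$ pointwise. Thus
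$$\widehat\theta(\omega)=\sum_{j\ge0}\widehat{K^jg}(\omega).$$

Take $\chi$ as in Lemma 2, a standard basis vector $e$, and $\xi\ge1$. Define $g\in\mathcal H_k$ by
$$\widehat g(\omega)=(\omega/\xi)^k\,\widehat\chi(\omega-\xi)\,e .$$
Its norm is bounded uniformly in $\xi$. Fix $n$ and let $\Omega_\xi=\gamma^{-n}[\xi,\xi+1]$. On this window,
$$|\widehat{K^ng}(\omega)|\ge\gamma^n|M_n(\omega)e|,\qquad|\widehat{K^jg}(\omega)|\le2^{-j}(2\gamma^{-n})^k\,|\widehat\chi(\gamma^j\omega-\xi)| .$$
For $j\ne n$ and large $\xi$, we have $|\gamma^j\omega-\xi|\ge(1-\gamma)\xi/2$. The sum over $j\ne n$ therefore tends to zero uniformly on $\Omega_\xi$, whose length is fixed. Summing over $e$ gives
$$\limsup_{\xi\to\infty}\gamma^{2n}\int_{\Omega_\xi}\|M_n(\omega)\|^2d\omega\le C, \tag{17}$$
with $C$ independent of $n$.

The integral is a trigonometric polynomial in $\xi$, so its upper limit equals its supremum. By Lemma 2, $\sup_n\|K^n\|<\infty$, and hence $\varrho\le1$. ∎

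### B.3 Proof of Proposition 11

*Item 1.* In this case $v_n=\operatorname{tr}\mathcal L^n(I)$, where $\mathcal L(B)=\sum_rA_rBA_r^*$. Since $\mathcal L$ preserves positive semidefinite matrices, this trace is comparable to $\|\mathcal L^n\|$. Gelfand's formula gives the claim.

*Item 2.* Equal discounted sums would give a polynomial equation for $\gamma$ over $\mathbb Q(\mathcal R)$. If $(\alpha_i)$ is an integer basis of the group generated by $\mathcal R$, the numbers $\gamma^k\alpha_i$ are rationally independent. By Kronecker's theorem, $(M(\gamma^k\omega))_{k<n}$ approximates any tuple $(M(\omega_k))_{k<n}$. Hence $\rho_\infty=\widehat\rho$.

*Item 3.* A nonzero integer polynomial vanishing at $\gamma$ has leading coefficient divisible by $q$. Since $w<q$, item 1 applies. The upper bound on $\rho_\infty$ is immediate.

For the lower bound, put $c=1-\pi^2w^2/(8q^2)$, which we may assume is positive. Let $f(\omega)=BM(\omega)B'$ for fixed matrices $B,B'$. After multiplication by a unimodular exponential, its frequencies lie in $[-w/2,w/2]$. Take the real inner product of $f$ with its value at a maximiser of $\|f\|$, and apply Bernstein's inequality to the second derivative. This shows that $\|f\|\ge c\max\|f\|$ within $\pi/q$ of the maximiser.

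For $k\ge1$, adding multiples of $2\pi q^{k-1}$ to $\omega$ preserves the phases $\gamma^i\omega$ modulo $2\pi$ for $i<k$. It moves $\gamma^k\omega$ through $q$ equally spaced phases. Starting from any product $M(\omega_0)\cdots M(\omega_{n-1})$, we can therefore replace its phases in order by those of a single $\omega$, losing at most a factor $c$ each time. Thus $\rho_\infty\ge c\widehat\rho$. ∎

### B.4 Proof of Proposition 14

Estimate (17) did not use finiteness of $\mathcal R$. By the Riemann–Lebesgue lemma, $M_n$ may be replaced there by the product formed from the atoms alone. Hence the spectrum contains $\{0<|z|<\varrho_0\}$.

On $\mathcal H_{k-1}/\mathcal H_k\cong\mathbb C^d$, the operator $K$ acts as $\gamma^kM(0)$. If $z$ is an eigenvalue of this matrix, then $z-K$ is not surjective on $\mathcal H/\mathcal H_k$, and so not on $\mathcal H$. Since the spectrum is closed, it contains the stated set.

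Conversely, the absolutely continuous part of $K$ is a dilation followed by convolution with an integrable kernel on a bounded interval, and so is compact. By Theorem 10 and the Fredholm alternative, every spectral point with $|z|>\varrho_0$ is an eigenvalue. The Fourier transform of an eigenfunction is entire and satisfies $z\widehat\theta(\omega)=\gamma M(\omega)\widehat\theta(\gamma\omega)$. Comparing the first nonzero Taylor coefficients at zero gives $z\in\gamma^k\operatorname{spec}M(0)$ for some $k\ge1$. ∎
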